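# Reinforcement Learning From True State Differences, and the Memory It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

The STD($\lambda$) algorithm of Weaver and Baxter trains a linear approximator on pairs of sibling states in a binary decision problem. Their main theorem bounds a surrogate for the error in the value differences between siblings, and they conjectured that the true error cannot be minimised with constrained memory. We show in a two-state system that the surrogate can reverse the ordering of the siblings for every $\lambda$. We then disprove the conjecture with an algorithm that follows one trajectory, knows no transition probabilities, stores $O(d)$ numbers and two states, and converges with probability one to an exact minimiser of the true error. Finally we determine what limited memory does cost. For regular problems with $n$ states and $d$ features, the minimax excess error after $T$ steps with $s$ bits of memory is, up to constant factors,
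$$\frac dT\Big(1+\frac ns\Big),$$
once $T$ exceeds a polynomial burn-in and $s$ exceeds a constant multiple of $d\log T$. The lower bound holds even when the true differences are exactly representable.

## 1 Introduction

TD($\lambda$) with linear function approximation [2, 3] approximates the values $J$ of individual states. A decision, however, depends only on the differences between the values of the states on offer. Weaver and Baxter [1] designed STD($\lambda$) around this observation, for processes in which each state has at most two successors, called *siblings*.

Write $x$ for the state visited, $x'$ for its sibling, and $\tilde J(x,w)=w\cdot\phi(x)$ for the approximator. With discount factor $\alpha$, Theorem 1 of [1] states that STD($\lambda$) converges to within a factor $(1-\alpha\lambda)/(1-\alpha)$ of the minimum of
$$E(w)=\mathbb E_\pi\big[\tilde J(x,w)-\tilde J(x',w)-J(x)\big]^2,$$
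where $\mathbb E_\pi$ is the stationary expectation. The sibling's value is missing from the target. The quantity that Weaver and Baxter wished to minimise, their equation (9), is
$$E_2(w)=2\,\mathbb E_\pi\big[\tilde J(x,w)-\tilde J(x',w)-(J(x)-J(x'))\big]^2. \tag{1}$$
Since the trajectory continues from $x$ and not from $x'$, they conjectured that an algorithm with constrained memory cannot minimise (1) in general.

In section 2 we show that STD($\lambda$) has no finite approximation factor for $E_2$, so a stronger theorem needs a different algorithm. In section 3 we obtain the factor 1 for $E_2$ with memory comparable to that of STD($\lambda$) (Theorem 1). In section 4 we give a second algorithm with a finite-time guarantee (Theorem 2), and prove that no algorithm with the same memory improves on it by more than a constant factor in the worst case (Theorem 3).

### 1.1 Previous work on State Differences and Memory

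Apart from [1], the closest work is Bertsekas' differential training [4], to which we return in section 3.3. Other methods learn advantages [5], gradients of the value function [6], or values up to an additive constant [7]. Ollivier [8] relates TD to differences between *consecutive* states of a reversible chain.

If the transition probabilities are known and both siblings have positive probability, the missing term can be restored by importance sampling [9]. The probabilities can also be estimated [10], but a table of them grows with the number of states. The analogous treatment effect problem, without a memory constraint, is studied by Zeng et al. [11].

Our first algorithm extracts rollouts [12] from a recurrent trajectory and feeds them to a least mean squares recursion, whose convergence on ergodic data is classical [13]. The weights of our second algorithm are a form of matching with replacement [14]. They are also waiting-time estimates of inverse probabilities, as in geometric resampling [15].

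The closest memory bound is due to Lyu and Huang [16]. They show that estimating entropy from independent samples on $k$ symbols with $s$ bits has a sharp term $k/(s\varepsilon^2)$ in its sample complexity. Like theirs, our lower bound varies the amplitude of the hidden signs of Paninski [17] near $1/2$ and discloses the signs afterwards. We embed such signs in a decision process with representable differences and treat $d$ parameters at once. The information inequality we use, and the device of shifting a correlation by shared randomness, are due to Hadar et al. [18].

## 2 Generating the Wrong Ordering

Take the two-state system of [1, section 2] under its optimal policy. Successive states are independent, equal to $B$ with probability $0.8$ and to $A$ otherwise. The features are $\phi(A)=2$ and $\phi(B)=1$, and the reward is 1 on the transition $B\to B$ and 0 elsewhere.

Add a constant $c$ to every reward. We still have $J(B)-J(A)=0.8$, so $E_2(w)=2(w+0.8)^2$ for every $c$.

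Let $\psi_t=\phi(x_t)-\phi(x'_t)$, a sign with mean $-0.6$, and put $\beta=\alpha\lambda$. By [3], the limit of STD($\lambda$) solves
$$\mathbb E\big[z_t\,(g(x_t,x_{t+1})+\alpha w\psi_{t+1}-w\psi_t)\big]=0,\qquad z_t=\sum_{k\ge0}\beta^k\psi_{t-k},$$
where $g$ is the reward. Multiplied by $1-\beta$, the expectations of $z_tg$, $z_t\psi_{t+1}$ and $z_t\psi_t$ are $-0.64(1-0.4\beta)-0.6c$, $0.36$ and $1-0.64\beta$. Hence
$$w_\infty=\frac{-0.64(1-0.4\beta)-0.6c}{1-0.64\beta-0.36\alpha}.$$
For $c=-2$ this is positive for all $\alpha\in[0,1)$ and $\lambda\in[0,1]$. STD($\lambda$) then ranks $A$ above $B$, and $E_2(w_\infty)>1.28$ although $\min E_2=0$.

## 3 Minimising the True Error

### 3.1 Binary Markov Decision Processes

Fix a policy $\mu$ in a binary Markov decision process with a finite or countable state space $S$. It generates a Markov chain $x_0,x_1,\dots$ with transition probabilities $p(i,j)$ and rewards $g_t=g(x_{t-1},x_t)$. Its value function is $J(i)=\mathbb E_i\sum_{t\ge1}\alpha^{t-1}g_t$, where $\alpha\in[0,1)$. We put $H=1/(1-\alpha)$.

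The sibling $x'_t$ is the other successor of $x_{t-1}$, with $x'_t=x_t$ if there is only one. As in [1], the learner observes states, siblings and rewards, and can evaluate $\phi:S\to\mathbb R^d$. It does not know $p$ and cannot influence or restart the chain. Define
$$\psi_t=\phi(x_t)-\phi(x'_t),\qquad \Delta_t=J(x_t)-J(x'_t),\qquad G=\mathbb E_\pi\psi\psi^\top,\qquad b=\mathbb E_\pi\psi\Delta .$$

**Assumption 1.** *The chain is irreducible on $S$ with stationary distribution $\pi$. Moreover $|g|\le1$ and $\mathbb E_\pi|\psi|^2<\infty$.*

Irreducibility ensures that siblings are themselves visited, possibly from other parents. This asks more than the uniqueness of $\pi$ assumed in [1]. Some such condition is unavoidable, since rewards beyond a sibling that is never visited affect $E_2$ but not the observations. We need no rank condition on the features.

Every $\psi_t$ lies in the range of $G$ almost surely, and so does $b$. The minimisers of $E_2$ are therefore the solutions of $Gw^*=b$. With $|v|_G^2=v^\top Gv$,
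$$E_2(w)-\min E_2=2|w-w^*|_G^2. \tag{2}$$
Since $\psi\cdot w^*$ is an orthogonal projection of $\Delta$, and $|\Delta|\le2H$,
$$|w^*|_G^2+\mathbb E_\pi(\Delta-\psi\cdot w^*)^2\le4H^2. \tag{3}$$

### 3.2 The bookmark algorithm

A sibling's value can be sampled by waiting until the chain visits it. Waiting alone would distort the distribution of the next pair sampled, so we also keep a *bookmark* $v$ that records where sampling should resume. To *sample a return* means to add up the coming rewards, without discounting, and to stop after each transition with probability $1-\alpha$.

**Algorithm 1.** Choose any $w_0$ and set $v=x_0$. For $r=1,2,\dots$:

1. Wait until the chain is at $v$. Observe the next state $i$ and its sibling $j$. Set $v=i$ and $\psi^{(r)}=\phi(i)-\phi(j)$.
2. Sample a return $Y_r$.
3. Wait until the chain is at $j$, and sample a return $Y'_r$.
4. Set $w_r=w_{r-1}+r^{-1}\psi^{(r)}\big(Y_r-Y'_r-\psi^{(r)}\cdot w_{r-1}\big)$.

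The algorithm stores two vectors, two scalars, two states and the counter for its step size.

**Theorem 1.** *Under Assumption 1, from any starting state, the sequence $w_r$ converges with probability one, and its limit satisfies*
$$E_2(w_\infty)=\min_wE_2(w).$$

*Proof.* All waits are finite by recurrence. By the strong Markov property, the successive bookmarks form a Markov chain with transition probabilities $p$. Given that chain, the pairs $(Y_r,Y'_r)$ are independent, and the law of each depends only on the corresponding $(i,j)$. Their means are $J(i)$ and $J(j)$, and their absolute means are at most $H$.

We may assume $G\ne0$. Choose the minimiser $w^*$ for which $w_0-w^*$ lies in the range of $G$. Then $e_r=w_r-w^*$ stays in that range, and
$$e_r=e_{r-1}+(\xi_r-G_re_{r-1})/r,$$
where $G_r=\psi^{(r)}\psi^{(r)\top}$ and $\xi_r=\psi^{(r)}(Y_r-Y'_r-\psi^{(r)}\cdot w^*)$.

Apply the strong law to the independent cycles between returns of the bookmark to $x_0$. With probability one, the averages of $G_r$, $\|G_r\|$ and $\xi_r$ converge to $G$, $\Lambda=\operatorname{tr}G$ and $b-Gw^*=0$. Fix such a sample path.

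Let $\lambda_0$ be the least positive eigenvalue of $G$, and put $\delta=\lambda_0/(4\Lambda^2)$, so that $\delta\Lambda\le1/4$. Let $N'=\lceil e^\delta N\rceil$. Summation by parts gives, as $N\to\infty$,
$$\sum_{N<r\le N'}\frac{G_r}r\to\delta G,\qquad\sum_{N<r\le N'}\frac{\|G_r\|}r\to\delta\Lambda,\qquad\max_{N<k\le N'}\Big|\sum_{N<r\le k}\frac{\xi_r}r\Big|\to0 .$$
Thus $\omega=\max_{N\le r\le N'}|e_r-e_N|$ satisfies $\omega\le(\delta\Lambda+o(1))(|e_N|+\omega)+o(1)$, and hence $\omega\le2\delta\Lambda|e_N|+o(1)$. It follows that
$$\begin{aligned}|e_{N'}|&\le|(I-\delta G)e_N|+(\delta\Lambda+o(1))\,\omega+o(1)(1+|e_N|)\\&\le(1-\delta\lambda_0/2+o(1))\,|e_N|+o(1).\end{aligned}$$
Iterating $N\mapsto N'$ shows that $e_N\to0$ along this subsequence. The bound on $\omega$ covers the indices in between. □

Proposition 1 of [1] gives policy improvement for one two-state system. Theorem 1 gives it whenever the differences are representable.

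**Corollary 1.** *Suppose also that the action set is finite and $\min E_2=0$. Then a one-step greedy policy based on $\tilde J(\cdot,w_\infty)$ is at least as good as $\mu$ from every state.*

*Proof.* Every state has positive stationary probability, so $\tilde J(\cdot,w_\infty)-J$ takes the same value on both successors of each state. The greedy actions for $\tilde J$ and $J$ therefore coincide, and the policy improvement theorem applies. □

### 3.3 Comparison with Differential Training

Differential training, in the form analysed in [1, section 4.3], runs two independent copies of the system. It fits true differences, but weights a pair of states by $\pi(x)\pi(\hat x)$ whether or not they are siblings. STD($\lambda$) has the right weights and the wrong target. Weaver and Baxter present this as a tradeoff. Theorem 1 obtains the right target and the right weights together, from one copy of the system.

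## 4 The Cost of Limited Memory

Algorithm 1 may spend most of its time waiting. We now determine how much delay a memory constraint forces.

An *$s$-bit learner* keeps a string of $s$ bits between transitions. At time $t$ it replaces the string by an arbitrary, possibly randomised, function of $t$, the old string and $(x_{t-1},x_t,x'_t,g_t)$. After $T$ transitions it computes its output $\hat w$ from the string.

Fix $\alpha$ and constants $\eta\in(0,1/2]$ and $\tau,\kappa\ge1$. Write $|v|_*^2=v^\top G^{-1}v$. For $D\ge n$, let $\mathcal C(n,d,D)$ be the class of problems with $S\subseteq\{1,\dots,n\}$ and $d$ features that satisfy Assumption 1 and the following two assumptions.

**Assumption 2.** *Expected hitting and return times are at most $D$. Moreover $|\psi|\le1$ and $G\succeq I/D$.*

**Assumption 3.** *A state with two successors moves to each with probability at least $\eta$. The features satisfy $|\psi|_*^2\le\kappa d$. For every real function $f_t=f(x_{t-1},x_t)$,*
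$$\lim_{\ell\to\infty}\ell^{-1}\operatorname{Var}_\pi\sum_{t=1}^\ell f_t\le\tau\operatorname{Var}_\pi f .$$

Assumption 2 will affect only the burn-in. It implies $\pi(i)\ge1/D$, $d\le D$ and $|v|\le|v|_*\le\sqrt D\,|v|$. From now on $C$ denotes a constant that depends only on $\alpha,\eta,\tau,\kappa$ and may change from line to line.

### 4.1 The run-length algorithm

Suppose a state $k$ is left $N$ times in succession for one successor, and then for the other. The return that follows this switch supplies the missing sibling value for all $N$ earlier departures. We therefore give the switch weight $1+N$ in the eligibility trace. This needs one counter per state, so we attend to one block of states at a time.

**Algorithm 2.** Given $m\le n$ and $T$, divide $\{1,\dots,n\}$ into $K=\lceil n/m\rceil$ intervals, or *blocks*, of at most $m$ states. Put $R=\lfloor(T/2K)^{1/3}\rfloor$, $\ell=R^2$ and $w_0=0$. For each *sweep* $r=1,\dots,2R$:

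1. Set $u=0$.
2. For each block in turn, set $z=0$ and set $c(k)=0$ for all $k$ in the block. Then process a *window* of $\ell$ transitions as follows.
   - Set $u=u+zg_t$, and then $z=\alpha z$.
   - Call the step *tracked* if $k=x_{t-1}$ is in the block and $x_t\ne x'_t$. If it is not tracked, go on to the next step.
   - Let $\varsigma=\operatorname{sign}(x_t-x'_t)$. If $\varsigma\,c(k)<0$, set $N_t=|c(k)|$ and $c(k)=\varsigma$. Otherwise set $N_t=0$ and $c(k)=c(k)+\varsigma$.
   - Set $z=z+(1+N_t)\psi_t$ and $u=u-\psi_t(\psi_t\cdot w_{r-1})$.
3. Set $w_r=w_{r-1}+u/(K\ell)$.

Output $\hat w=R^{-1}\sum_{r=R}^{2R-1}w_r$.

The algorithm uses $2KR^3\le T$ transitions. The final averaging is that of Polyak and Juditsky [19].

**Theorem 2.** *There is a constant $C$ such that, if $T\ge CD^{19}$ and $s\ge Cd\log T$, then Algorithm 2 with $m=\min\{n,\lfloor\eta s/20\rfloor\}$ has an $s$-bit implementation satisfying*
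$$\mathbb E\,E_2(\hat w)-\min E_2\le C\,\frac dT\Big(1+\frac ns\Big)$$
*for every problem in $\mathcal C(n,d,D)$ and every starting state.*

We need three lemmas. Within a window we number the steps $1,\dots,\ell$. The first lemma is the standard martingale decomposition.

**Lemma 1.** *Let $f$ be a function of transitions with values in a Euclidean space, with $|f|\le F$. From any starting state, $\sum_{t\le\ell}(f_t-\mathbb E_\pi f)=M+\rho$, where*
$$\mathbb EM=0,\qquad\mathbb E|M|^2\le\tau\ell\,\mathbb E_\pi|f|^2+CD^3F^2,\qquad|\rho|\le4DF .$$

*Proof.* Fix a state $o$, let $T_o=\min\{t\ge1:x_t=o\}$, and put $h(i)=\mathbb E_i\sum_{t\le T_o}(f_t-\mathbb E_\pi f)$. Then $|h|\le2DF$, and $h(o)=0$ by the cycle formula for $\pi$. Hence
$$\beta_t=f_t-\mathbb E_\pi f+h(x_t)-h(x_{t-1})$$
is a martingale difference with $|\beta_t|\le6DF$. Take $M=\sum\beta_t$ and $\rho=h(x_0)-h(x_\ell)$.

The quantity $\mathbb E_\pi|\beta|^2$ is the sum of the asymptotic variances of the coordinates of $f$, so it is at most $\tau\mathbb E_\pi|f|^2$. Applying the same decomposition to the function $|\beta|^2$ and taking expectations gives
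$$\mathbb E|M|^2=\mathbb E\sum_t|\beta_t|^2\le\ell\,\mathbb E_\pi|\beta|^2+4D(6DF)^2 .\qquad\square$$

The next lemma shows that the counters need only $O(1)$ bits each on average. The difficulty is that the number of visits to a state by a given time depends on the runs themselves. We adapt the last-exit argument behind the Markov chain tree theorem [20].

**Lemma 2.** *Let $Q_t=\sum_k|c(k)|$ after step $t$ of a window. Let $\Gamma_1,\dots,\Gamma_m$ be independent geometric variables on $\{1,2,\dots\}$ with mean $1/\eta$. From any starting state, and for all $y$,*
$$\mathbb P(Q_t>y)\le D\,\mathbb P(\Gamma_1+\dots+\Gamma_m>y).$$

*Proof.* Give each state $k$ a list $(j_{k,0},\dots,j_{k,\ell})$ of successors. When the chain leaves $k$, put its destination at the front of the list and discard the last entry. Call $k\to j_{k,0}$ the *arrow* of $k$.

Let $\Omega$ be the set of configurations, each consisting of a current state and the lists, in which the arrows of all other states form a tree directed towards the current state. This set is nonempty by irreducibility. It is preserved by a move $i\to i'$, because the old arrows lead from any state to $i$, and the new arrow of $i$ leads to $i'$.

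We claim that the weight $\prod_k\prod_{v=0}^\ell p(k,j_{k,v})$ is an invariant measure on $\Omega$. Consider a configuration with current state $i'$. Its arrows contain exactly one cycle, and that cycle passes through $i'$. The current state $i$ of a predecessor in $\Omega$ must lie on the cycle and point to $i'$. Exactly one state does so, and undoing the move from that state gives a configuration in $\Omega$. The predecessor is thus determined apart from its discarded entry. Summing its weight over that entry and multiplying by $p(i,i')$ gives the weight of the original configuration, which proves the claim.

Start from the normalised invariant measure, so that $x_0\sim\pi$. At time $t$, given the current state and the arrows, the remaining entries are independent with laws $p(k,\cdot)$. For a state with two successors, each of these entries equals $j_{k,0}$ with probability at most $1-\eta$. Also $|c(k)|$ is at most the length of the initial constant stretch of the list. So $Q_t$ is stochastically dominated by $\sum_k\Gamma_k$. Conditioning on $x_0=i$ multiplies probabilities by at most $1/\pi(i)\le D$. □

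At the end of sweep $r$ we have $u/\ell=\hat b_r-\hat G_rw_{r-1}$. Here $\ell\hat G_r$ is the sum of $\psi_t\psi_t^\top$ over tracked steps, and $\ell\hat b_r$ is the sum of $z_{t-1}g_t$ over all steps, with $z_t$ the trace after step $t$ of a window. Put $\xi_r=\hat b_r-\hat G_rw^*$.

**Lemma 3.** *Let $\ell\ge D^5$. We can write $\xi_r=\zeta_r+\rho_r$ so that, conditionally on everything before sweep $r$,*
$$\mathbb E\zeta_r=0,\qquad\mathbb E|\zeta_r|_*^2\le\frac{Cd}\ell,\qquad\mathbb E|\rho_r|_*^2\le\frac{CD^6}{\ell^2},\qquad\mathbb E\|\hat G_r-G\|^2\le\frac C\ell .$$

*Proof.* Consider one window. Let $\chi_t$ be the indicator of a tracked step, and put $N_t=0$ on untracked steps. Then $z_t=\alpha z_{t-1}+a_t$ with $a_t=\chi_t(1+N_t)\psi_t$. The variables $\delta_t=g_t+\alpha J(x_t)-J(x_{t-1})$ are martingale differences bounded by $2H$. Telescoping gives
$$\sum_tz_{t-1}g_t=\sum_tz_{t-1}\delta_t+\sum_ta_tJ(x_t)-z_\ell J(x_\ell).$$

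A *run* is a maximal sequence of successive tracked departures from one state to the same successor. If step $v$ belongs to the run ended by a switch at step $t$, then $\psi_tJ(x_t)=-\psi_vJ(x'_v)$, and that run has $N_t$ members. Let $O$ be the set of the $Q_\ell$ steps whose runs are unfinished at the end of the window. The window's contribution to $\ell\xi_r$ is therefore
$$\sum_tz_{t-1}\delta_t\;+\;\sum_t\chi_t\psi_t(\Delta_t-\psi_t\cdot w^*)\;+\;\Big(\sum_{v\in O}\psi_vJ(x'_v)-z_\ell J(x_\ell)\Big). \tag{4}$$
We bound the three terms in the norm $|\cdot|_*$.

*First term.* It has mean zero. By Young's convolution inequality its second moment is at most
$$4H^2\,\mathbb E\sum_t|z_t|_*^2\le4H^4\,\mathbb E\sum_t|a_t|_*^2\le Cd\;\mathbb E\sum_t\chi_t(1+N_t^2).$$
For a tracked step $v$, let $L_v$ count the members of its run from $v$ onwards. The strong Markov property gives $\mathbb E[L_v\mid x_0,\dots,x_v]\le1/\eta$. Over a run of length $N$ the $L_v$ sum to at least $N^2/2$. Hence $\mathbb E\sum N_t^2\le(2/\eta)\,\mathbb E\sum\chi_t$. By Lemma 1, the second moment is at most $Cd(\ell\,\mathbb E_\pi\chi+D)$. Summed over blocks, this is at most $Cd(\ell+KD)\le Cd\ell$.

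*Second term.* Apply Lemma 1 to $f=\chi\psi(\Delta-\psi\cdot w^*)$. By (3), $|\psi\cdot w^*|\le2H\sqrt{\kappa d}$, so $|f|_*\le Cd$. Over the blocks, the means $\mathbb E_\pi f$ sum to $b-Gw^*=0$, and by (3) the second moments $\mathbb E_\pi|f|_*^2$ sum to at most $4H^2\kappa d$. The mean-zero parts thus have total second moment at most $C(d\ell+KD^3d^2)\le Cd\ell$. The remainders total at most $CKDd\le CD^3$.

*Third term.* Since $N_t\le Q_{t-1}$, its norm is at most
$$C\sqrt d\,\Big(Q_\ell+\sum_t\alpha^{\ell-t}(1+Q_{t-1})\Big).$$
Lemma 2 gives $\mathbb EQ_t^2\le CDm^2$. The root mean square of the sum over blocks is therefore at most $CKm\sqrt{dD}\le CD^2$.

Collect the mean-zero parts in $\ell\zeta_r$ and the rest in $\ell\rho_r$. Mean-zero parts from different windows are orthogonal, which proves the first three claims. For the last, apply Lemma 1 to $\chi\psi\psi^\top$ in the Frobenius norm and sum over blocks in the same way. The resulting bound is $C(\ell+KD^3+K^2D^2)/\ell^2\le C/\ell$. □

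*Proof of Theorem 2.* We first use exact arithmetic and unbounded counters. Since $K\le D$, the condition on $T$ makes $R/D^6$ at least as large as any constant we require. In particular Lemma 3 applies. The errors $e_r=w_r-w^*$ satisfy
$$K(e_r-e_{r-1})=-Ge_{r-1}+(G-\hat G_r)e_{r-1}+\xi_r. \tag{5}$$
Write $\|e\|_2=(\mathbb E|e|^2)^{1/2}$. Since $\ell=R^2$, Lemma 3 gives
$$\|e_r\|_2\le\Big(1-\frac1{KD}+\frac C{KR}\Big)\|e_{r-1}\|_2+\frac{C\sqrt d}{KR}.$$
The bracket is at most $1-1/(2KD)$, and $|e_0|\le2H\sqrt D$ by (3). So for $r\ge R$,
$$\|e_r\|_2\le2H\sqrt D\,e^{-R/(2D^2)}+CD\sqrt d/R\le CD^{3/2}/R .$$

Averaging (5) over $R<r\le2R$ gives
$$G(\hat w-w^*)=\frac KR(e_R-e_{2R})+\frac1R\sum_r(G-\hat G_r)e_{r-1}+\frac1R\sum_r\rho_r+\frac1R\sum_r\zeta_r .$$
In the norm $|\cdot|_*$, each of the first three terms has root mean square at most $CD^3/R^2$. The $\zeta_r$ are orthogonal, so the last term has second moment at most $Cd/R^3$. Since $|Gv|_*=|v|_G$ and $R\ge D^6$,
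$$\mathbb E|\hat w-w^*|_G^2\le C\Big(\frac{D^6}{R^4}+\frac d{R^3}\Big)\le\frac{Cd}{R^3}\le\frac{CdK}T .$$
As $K\le C(1+n/s)$, this is the required bound, by (2).

It remains to fit the algorithm into $s$ bits. Put $\bar Q=\lceil(2m+80\ln T)/\eta\rceil$, and abort with output 0 if $Q_t$ ever exceeds $\bar Q$. Chernoff's bound gives
$$\mathbb P\Big(\sum_k\Gamma_k>\bar Q\Big)=\mathbb P\big(\mathrm{Bin}(\bar Q,\eta)<m\big)\le e^{-\eta\bar Q/8}\le T^{-10}.$$
By Lemma 2 and (3), aborting adds at most $8H^2DT^{-9}$ to the expected error. Written in unary, each with a sign and a terminator, the counters occupy at most $\bar Q+2m\le s/2$ bits.

In each window $\sum|a_t|\le2\ell$, so $|\hat b_r|\le2HK$. Also $0\preceq\hat G_r/K\preceq I$, so the map from $w_{r-1}$ to $w_r$ is nonexpansive and $|w_r|\le2Hr$. Thus $z$, $u$, $w$ and the running sum of the $w_r$ all have norm at most $CT$.

Round their coordinates to multiples of $T^{-10}$ at every update. The error in $z$ stays below $H\sqrt d\,T^{-10}$, so each sweep perturbs $w$ by at most $C\sqrt d\,T^{-10}$. By nonexpansiveness the output changes by at most $CT^{-8}$, which does not affect the bound. These four vectors and the loop indices take $O(d\log T)$ bits, which is at most $s/2$. □

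### 4.2 A matching lower bound

**Theorem 3.** *Let $\eta\le1/5$, $\tau,\kappa\ge3$, $n\ge5d$, $D\ge3n$, $T\ge n$ and $s\ge1$. For every $s$-bit learner there is a problem in $\mathcal C(n,d,D)$ with $\min E_2=0$, and a starting state, for which*
$$\mathbb E\,E_2(\hat w)\ge2^{-21}\min\Big\{1,\ \frac dT\Big(1+\frac ns\Big)\Big\}.$$

We use the two-message case of an inequality of Hadar, Liu, Polyanskiy and Shayevitz [18, equation (10), from their Theorems 4 and 5]. Information is measured in nats.

**Lemma 4** ([18]). *Let $(\sigma_k,X_k)$ be finitely many independent pairs of uniform signs with $\mathbb E\sigma_kX_k=\varepsilon$. Let $W$ be generated from $\sigma$, and then $Z$ from $(W,X)$, each with independent private randomness. Let $P^0_{Z|W}$ be the law of $Z$ given $W$ when $X$ is replaced by uniform signs independent of $(\sigma,W)$. Then*
$$\mathbb E\,\mathrm{KL}\big(P_{Z|\sigma,W}\,\big\|\,P^0_{Z|W}\big)\le\varepsilon^2\,I(W,Z;\sigma,X).$$

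*Proof of Theorem 3.* **The processes.** Let $q=d\lfloor n/(5d)\rfloor$, so that $n/10\le q\le n/5$. Arrange $q$ cells in a cycle and divide them into $d$ equal groups. Write $\gamma(k)$ for the group of cell $k$. Cell $k$ has five states $o_k,i_k^\pm,j_k^\pm$. The chain starts at $o_1$ and traverses cell $k$ as
$$o_k\to i_k^a\to j_k^y\to o_{k+1},\qquad a,y\in\{\pm1\}.$$
The middle transition has reward $y$, and the others have reward 0. The feature vector of $i_k^+$ is the $\gamma(k)$-th unit vector, and all other feature vectors are zero. The pair $(a,y)$ has law $P_{\theta_k}$, where
$$P_\theta(a,y)=\tfrac14\big(1+\tfrac\theta4(a+y)+c_0\,ay\big),\qquad|\theta|\le1,\quad0\le c_0\le\tfrac1{16}.$$

These processes lie in $\mathcal C(n,d,D)$, for the following reasons.

- Each $P_\theta(a,y)$ is at least $1/8$, and the marginal probabilities lie in $[3/8,5/8]$. So each transition has probability at least $1/5$.
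- We have $|\psi|\le1$ and $G=I/(3d)$, so $|\psi|_*^2\le3d$.
- The chain reaches any cell within $3q$ steps, and each lap visits any given state with probability at least $3/8$. So expected hitting and return times are at most $11q\le3n$.
- Traversals of cells are independent and last three steps. So Cauchy–Schwarz gives the variance condition with $\tau=3$.

The states $j_k^\pm$ have equal values. Since $\mathbb E[y\mid a]=(\theta_k/4+c_0a)/(1+\theta_ka/4)$,
$$J(i_k^+)-J(i_k^-)=\frac{2(c_0-\theta_k^2/16)}{1-\theta_k^2/16}. \tag{6}$$

Draw $\sigma\in\{\pm1\}^q$ and $V\in\{0,1\}^d$ independently and uniformly. For an $\varepsilon\in(0,1/2]$ to be chosen below, set
$$\theta_k=\sigma_k\,\frac{1+\varepsilon V_{\gamma(k)}}2,\qquad c_0=\frac{1+(1+\varepsilon)^2}{128}.$$
The difference (6) does not depend on $\sigma_k$, so it is constant within each group and $\min E_2=0$. Its value $w_j^*$ in group $j$ is at least $\varepsilon/32$ if $V_j=0$, and at most $-\varepsilon/32$ if $V_j=1$.

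**Generating a lap.** Since $P_\theta$ is affine in $\theta$, we may generate lap $r$ by drawing fresh independent signs $X_k$ with means $\theta_k$, and then drawing the outcome of cell $k$ from $P_{X_k}$. The second stage involves neither $V$ nor $\sigma$. Hence the learner's string $M_r$ after lap $r$ is generated from $(M_{r-1},X)$ by a rule that does not depend on $(V,\sigma)$. Counting an incomplete last lap, there are $L=\lceil T/(3q)\rceil\le T/q$ laps.

We generate $X$ itself in two stages. Let $U_r$ contain each cell independently with probability $1/2$. For $k\in U_r$ put $X_k=\sigma_k$. For $k\notin U_r$ let $X_k$ have mean $\varepsilon V_{\gamma(k)}\sigma_k$. The overall mean is $\theta_k$, as required.

**Information per lap.** Let $P^0$ be the law of $M_r$ given $(\sigma,U_r,M_{r-1})$ when the $X_k$ outside $U_r$ are fresh uniform signs. This law does not involve $V$. Each $U_r$ is independent of $(V,\sigma)$ and of the earlier laps, so the chain rule gives
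$$\begin{aligned}I(V;M_L)&\le\sum_{r=1}^LI(V;M_r\mid\sigma,U_{\le r},M_{<r})\\&\le\sum_{r=1}^L\mathbb E\,\mathrm{KL}\big(P_{M_r|V,\sigma,U_r,M_{r-1}}\,\big\|\,P^0\big).\end{aligned} \tag{7}$$
The second inequality uses two facts. Mutual information is at most the mean divergence from any reference law that does not depend on $V$. Also, given $(V,\sigma,U_r,M_{r-1})$, the string $M_r$ is independent of the earlier variables.

Fix $r$. Condition on $V$, on $U_r$, and on the signs $\sigma_k$ outside
$$F=\{k\notin U_r:V_{\gamma(k)}=1\}.$$
The pairs $(\sigma_k,X_k)$ for $k\in F$ are then as in Lemma 4. The string $W=M_{r-1}$ is generated from $\sigma_F$, with the earlier laps supplying private randomness. The string $Z=M_r$ is generated from $(W,X_F)$, because the other $X_k$ are either fixed or fresh uniform signs.

Each string has $s$ bits, so Lemma 4 bounds the $r$-th term of (7) by $2s\varepsilon^2$. By data processing the term is also at most $q\varepsilon^2$, since a sign of mean $\pm\varepsilon$ has divergence at most $\varepsilon^2$ from a uniform sign. Therefore
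$$I(V;M_L)\le2\varepsilon^2T\min\{1,s/q\}.$$

**Conclusion.** Choose
$$\varepsilon^2=\min\Big\{\frac14,\ \frac{d\max\{1,q/s\}}{16T}\Big\},$$
so that $I(V;M_L)\le d/8$. Guess that $V_j=1$ exactly when $\hat w_j\le0$, and let $p_j$ be the probability that this guess is wrong. Independence of the $V_j$, with the inequalities of Fano and Pinsker, gives
$$\frac d8\ge I(V;M_L)\ge2\sum_{j=1}^d\Big(\frac12-p_j\Big)^2 .$$
Hence the $p_j$ average at least $1/4$. A wrong guess forces $|\hat w_j-w_j^*|\ge\varepsilon/32$. By (2), averaged over $(V,\sigma)$,
$$\mathbb E\,E_2(\hat w)\ge\frac2{3d}\cdot\frac d4\cdot\frac{\varepsilon^2}{1024}=\frac{\varepsilon^2}{6144}.$$
Some $(V,\sigma)$ attains at least this average. Finally, $\max\{1,q/s\}\ge(1+n/s)/11$ and $6144\cdot16\cdot11<2^{21}$. □

The errors in this proof are errors of ordering. On average, the learner fails to prefer the better sibling in at least a quarter of the cells.

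**Corollary 2.** *Under the hypotheses of Theorems 2 and 3,*
$$\inf_{s\text{-bit learners}}\ \sup_{\mathcal C(n,d,D),\,x_0}\big(\mathbb E\,E_2(\hat w)-\min E_2\big)\asymp\frac dT\Big(1+\frac ns\Big),$$
*with constants depending only on $\alpha,\eta,\tau,\kappa$.*

With room for a constant number of parameter vectors, so that $s\asymp d\log T$, the best error is of order $d/T+n/(T\log T)$. To reach the order $d/T$ available with unlimited memory, $\Omega(n)$ bits are necessary and $O(n+d\log T)$ bits suffice.

## 5 Conclusion

The guarantee for STD($\lambda$) concerns a surrogate error, and allows siblings to be ordered wrongly even when their differences are representable. We have replaced it with convergence to an exact minimiser of the true error, using one trajectory and comparable memory. This disproves the conjecture of Weaver and Baxter. Memory does govern the speed of learning: a limit of $s$ bits multiplies the minimax error by a factor of order $1+n/s$, and run-length weights in the eligibility trace attain this.

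Our algorithms must recognise a state when it recurs, and like STD(1) they do not bootstrap. We have not optimised the burn-in in Theorem 2, and we do not claim sharp dependence on $\alpha$, $\eta$, $\tau$ or $\kappa$.
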